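# Localizing Distilled Spatial Effect Maps with One Scalar Tail Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative effect distillation estimates spatial effect maps by regressing the output of a conditional image generator on its covariates. The main theorem of Lee and Park (2026) bounds the error of this estimator under a finite query budget. Their proof controls an empirical design matrix and two residual matrices in all directions at once, and the shortest alternatives known to us also require such uniform control. We give a proof that studies the empirical loss only at a fixed coefficient matrix. Moving a point toward a minimizer cannot increase a convex loss. A distant minimizer therefore forces the empirical and population losses to disagree on a set of substantial volume, and one scalar tail bound shows that this is unlikely. The argument needs no net, entropy inequality, or concentration theorem for vectors or matrices. It yields both parts of the theorem under the original assumptions, with the original rates and with explicit constants.

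## 1 Introduction

In image-response regression, a spatial effect map records how the expected intensity at each location changes with a covariate. Lee and Park (2026) extract such maps from a conditional generator, called the teacher. They draw $M$ covariate values, average $K$ generated images at each value, and fit a linear student with $d_{\rm eff}$ coefficients by least squares. Their Theorem 1 bounds the error by teacher bias, spatial approximation error, optimization error, and a stochastic term of order

$$
\kappa^{-1}\Big(B_\theta+\frac{\sigma_\theta}{\sqrt K}\Big)\sqrt{\frac{d_{\rm eff}+\log(1/\eta)}{M}}.
$$

Here $\kappa$ bounds the population design eigenvalues from below, $B_\theta$ and $\sigma_\theta$ are noise scales, and $1-\eta$ is the confidence level. All of the difficulty lies in this stochastic term.

The usual analysis solves the normal equations and then bounds the inverse design matrix and the residual. Lee and Park do so with three covering arguments. One can shorten their proof by combining a deterministic least-squares inequality (Kuchibhotla et al., 2019) with norm bounds that replace nets by averaging (Oliveira, 2016; Zhivotovskiy, 2024; Liu et al., 2025). These routes still establish a concentration theorem for a random matrix. The convexity method of Hjort and Pollard (1993) avoids the normal equations, but its finite-sample inequality requires a bound on the largest deviation of the loss over a ball.

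We show that uniform control is unnecessary. First, we prove that a random convex function that is close to $\|x\|^2$ with high probability at each fixed point of a ball has its minimizers near the origin. The proof compares the volumes of two sets.

Second, we apply this fact to the empirical excess loss of the student. At a fixed coefficient matrix, that loss is an average of independent sub-exponential scalars. A single tail bound thus accounts for the random design, the misspecification of the student, and the Monte Carlo noise together. We also prove that tail bound, so no concentration result is imported.

Sections 2 and 3 fix the notation and the estimator. Section 4 states the localization principle, and Section 5 states the theorem. Appendix A credits earlier ideas and compares the available arguments, Appendix B contains the complete proofs, and Appendix C comments on their parts.

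## 2 Notation

For matrices, $\langle H,H'\rangle=\operatorname{tr}(H^\top H')$, $\|H\|_F$ is the Frobenius norm, and $H^\dagger$ is the Moore–Penrose inverse. For a vector-valued map $b$ on the image domain $\mathcal S$, we write $\|b\|_{L^2(\mathcal S)}^2=\int_{\mathcal S}\|b(s)\|_2^2\,ds$. The sub-exponential norm of a real random variable is

$$
\|\xi\|_{\psi_1}=\inf\{c>0:\mathbb E\exp(|\xi|/c)\le2\}.
$$

The sub-Gaussian norm of a random vector $G$ is $\sup_{\|u\|_2=1}\|(u^\top G)^2\|_{\psi_1}^{1/2}$. The symbols for the statistical model agree with those of Lee and Park (2026).

## 3 Problem setup

### 3.1 Student family and population targets

Let $X\in\mathbb R^p$ have target distribution $\nu$, and put $Z=(1,X^\top)^\top$ and $\Gamma_X=\mathbb E_\nu(ZZ^\top)$. At covariate value $x$, the teacher produces a random image in $L^2(\mathcal S)$ with law $P_\theta(\cdot\mid x)$ and mean $\mu_\theta(x,\cdot)$. The true conditional mean is $\mu_0$. The teacher target $\beta_\theta^\star$ and the reference target $\beta_{\mu_0}^\dagger$ are the last $p$ coordinates of

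$$
\Gamma_X^\dagger\,\mathbb E_\nu\{Z\mu_\theta(X,\cdot)\}
\quad\text{and}\quad
\Gamma_X^\dagger\,\mathbb E_\nu\{Z\mu_0(X,\cdot)\},
$$

respectively. Given spatial basis functions $\psi=(\psi_1,\dots,\psi_q)^\top$, a matrix $A\in\mathbb R^{(p+1)\times q}$ determines the student

$$
m_A(x,s)=(1,x^\top)A\psi(s). \tag{1}
$$

Its slope map $\beta_A$ consists of the last $p$ coordinates of $A\psi$, and its dimension is $d_{\rm eff}=(p+1)q$. Define

$$
V_\theta(x)=\int_{\mathcal S}\mu_\theta(x,s)\psi(s)\,ds,\qquad
A_q^\star=\Gamma_X^\dagger\,\mathbb E_\nu\{ZV_\theta(X)^\top\},\qquad
U_\theta(X)=V_\theta(X)-A_q^{\star\top}Z.
$$

The teacher bias and the spatial approximation error are

$$
d_\theta=\|\beta_\theta^\star-\beta_{\mu_0}^\dagger\|_{L^2(\mathcal S)},\qquad
\rho_q=\|\beta_{A_q^\star}-\beta_\theta^\star\|_{L^2(\mathcal S)}.
$$

### 3.2 Teacher queries and the estimator

For each query $X_m$, $m=1,\dots,M$, let $\widehat\mu_\theta(X_m,\cdot)$ be the average of $K$ teacher images $Y_{m1},\dots,Y_{mK}$. Put $Z_m=(1,X_m^\top)^\top$ and

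$$
E_m=\int_{\mathcal S}\widehat\mu_\theta(X_m,s)\psi(s)\,ds-V_\theta(X_m).
$$

The mean-distillation estimator is $\widetilde\beta_{\theta,MK}=\beta_{\widetilde A}$, where $\widetilde A$ minimizes

$$
\widehat{\mathcal L}(A)=\frac1M\sum_{m=1}^M\|m_A(X_m,\cdot)-\widehat\mu_\theta(X_m,\cdot)\|_{L^2(\mathcal S)}^2. \tag{2}
$$

Lee and Park select the minimizer of smallest norm, but our proof applies to any selection. The deterministic part of the theorem involves

$$
\Gamma_M=\frac1M\sum_{m=1}^M Z_mZ_m^\top,\qquad
R_M=\frac1M\sum_{m=1}^M Z_mU_\theta(X_m)^\top,\qquad
N_{MK}=\frac1M\sum_{m=1}^M Z_mE_m^\top.
$$

## 4 Pointwise localization

The next proposition turns a probability bound at each fixed point into a bound on all minimizers. A random function is understood to be jointly measurable in its argument and the outcome.

**Proposition 1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$, $d\ge1$, let $f:\mathbb R^d\to\mathbb R$ be a random convex function, and let $r,\delta>0$. Suppose that*

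$$
\mathbb P\big\{\,\big|f(x)-\|x\|^2\big|\ge r^2\big\}\le\delta
\qquad\text{for each fixed $x$ with }\|x\|\le4r. \tag{3}
$$

*Then, on an event of probability at least $1-12^d\delta$, every minimizer of $f$ has norm less than $6r$.*

We will take $f$ to be the empirical excess loss and $\|\cdot\|^2$ to be its expectation.

## 5 Finite-query theory

The following are the assumptions of Lee and Park (2026), in their numbering.

**Assumption 1.** *The student has the form (1), and $\psi_1,\dots,\psi_q$ are orthonormal in $L^2(\mathcal S)$.*

**Assumption 2.** *The queries are independent with law $\nu$. Given the queries, the images $Y_{mk}$ are independent with laws $P_\theta(\cdot\mid X_m)$. There are $\kappa,B_\theta,\sigma_\theta>0$ and an absolute constant $L\ge1$ such that $\lambda_{\min}(\Gamma_X)\ge\kappa$ and, for all $m$ and all deterministic $u\in\mathbb R^{p+1}$ and $H\in\mathbb R^{(p+1)\times q}$,*

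$$
\|(u^\top Z)^2\|_{\psi_1}\le L\,u^\top\Gamma_Xu, \tag{4}
$$

$$
\|\langle H,ZU_\theta(X)^\top\rangle\|_{\psi_1}\le LB_\theta\|H\|_F,\qquad
\|\langle H,Z_mE_m^\top\rangle\|_{\psi_1}\le\frac{L\sigma_\theta}{\sqrt K}\|H\|_F. \tag{5}
$$

Condition (4) says exactly that $\Gamma_X^{-1/2}Z$ has sub-Gaussian norm at most $\sqrt L$. Thus $L$ only gives a common name to the absolute constants in the original assumption.

**Assumption 3.** *Both $\mu_\theta$ and $\mu_0$ belong to $L^2(\nu\times\mathcal S)$.*

**Theorem 1** (Lee and Park, 2026). *Let Assumptions 1 and 3 hold, let $\mathbb E_\nu\|Z\|_2^2<\infty$, and let $\widehat\beta$ satisfy $\|\widehat\beta-\widetilde\beta_{\theta,MK}\|_{L^2(\mathcal S)}\le\epsilon_{\rm op}$.*

*(i) Whenever $\lambda_{\min}(\Gamma_M)\ge\underline\kappa_M>0$, $\|R_M\|_F\le\rho_M$, and $\|N_{MK}\|_F\le\rho_K$,*

$$
\|\widehat\beta-\beta_{\mu_0}^\dagger\|_{L^2(\mathcal S)}
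\le d_\theta+\rho_q+\underline\kappa_M^{-1}(\rho_M+\rho_K)+\epsilon_{\rm op}. \tag{6}
$$

*(ii) Let Assumption 2 hold as well, and put $C=(96L)^2$. If $\eta\in(0,1)$ and $M\ge C\{d_{\rm eff}+\log(1/\eta)\}$, then with probability at least $1-\eta$,*

$$
\|\widehat\beta-\beta_{\mu_0}^\dagger\|_{L^2(\mathcal S)}
\le d_\theta+\rho_q+\frac C\kappa\left\{\sigma_\theta\sqrt{\frac{d_{\rm eff}+\log(1/\eta)}{MK}}+B_\theta\sqrt{\frac{d_{\rm eff}+\log(1/\eta)}{M}}\right\}+\epsilon_{\rm op}. \tag{7}
$$

The proof gives the smaller constant $576L$ in (7). As in the original article, images with a fixed number $C_{\rm img}$ of channels are treated one channel at a time. Using $\eta/C_{\rm img}$ for each channel makes the bounds simultaneous.

## A Additional related work and positioning

**Convex minimization.** The closest antecedent of Proposition 1 is the pair of lemmas in Hjort and Pollard (1993). Their Lemma 1, a classical result, upgrades pointwise convergence of convex functions to locally uniform convergence, in fixed dimension and without a rate. Their Lemma 2 localizes a minimizer through a supremum over a ball. Proposition 1 is a quantitative substitute for the two together that never forms the supremum. We have not found it in the literature, although so elementary a statement may have been noticed before.

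**Averaging in place of covering.** Integrating a pointwise estimate over the parameter is the basis of the PAC-Bayesian analyses of Audibert and Catoni (2011) and Oliveira (2016). Zhivotovskiy (2024, Proposition 2) proves covariance concentration from the entropy variational formula, using uniform measures on products of nested balls. Liu et al. (2025) average moment generating functions over spheres to bound sub-Gaussian vector and matrix norms. We borrow the use of Tonelli's theorem and of a volume ratio from this line of work. Our integrand is the indicator that the loss is inaccurate.

**Shrinking toward an optimum.** Contracting a convex set toward an optimizer, at a volume cost exponential in the dimension, is the device of Blum and Kalai (1999) for universal portfolios. Hazan et al. (2007) use it for exp-concave losses. Here it pairs each point near the population minimizer with a more distant point whose empirical loss is no larger.

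**Scalar concentration.** Lemma 1 below is a standard form of Bernstein's inequality, proved by the usual exponential-moment method. See Vershynin (2018, Section 2.8) and Zhivotovskiy (2024, Lemma 2).

Table 1: What each route to Theorem 1(ii) needs beyond a scalar exponential-moment bound. The middle rows describe proofs that can be assembled from the cited tools.

| Route | Random quantities bounded | Passage from one point to many | Final step |
|---|---|---|---|
| Lee and Park | Least eigenvalue and two Frobenius norms | Covering numbers, three union bounds over nets, three approximation steps | Invert $\Gamma_M$ |
| Kuchibhotla et al. with Zhivotovskiy | Operator norm and residual norm | Entropy duality, priors and posteriors on pairs of directions | Perturb the normal equations |
| Hjort and Pollard | Supremum of the loss deviation | A separate uniform deviation inequality | Convexity |
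| This article | One scalar average | Expected volume of one set | Convexity |

The separate norm bounds in the first two rows can be derived from a common operator-norm lemma. That removes repetition, but the lemma must still be proved. The present argument removes the need for it.

## B Proofs

### B.1 Proof of Proposition 1

Write $\mathbb B(a)=\{x:\|x\|\le a\}$, and scale Lebesgue measure so that $\operatorname{vol}\mathbb B(r)=1$. Define the random exceptional set

$$
\mathcal E=\big\{x\in\mathbb B(4r):\big|f(x)-\|x\|^2\big|\ge r^2\big\}.
$$

By (3) and Tonelli's theorem, $\mathbb E\operatorname{vol}(\mathcal E)\le4^d\delta$.

Consider an outcome for which $f$ has a minimizer $\widehat x$ with $\|\widehat x\|\ge6r$. Put

$$
t=\frac{3r}{\|\widehat x\|}\le\frac12,\qquad T(y)=(1-t)y+t\widehat x.
$$

For $y\in\mathbb B(r)$, the triangle inequality and convexity give

$$
2r\le\|T(y)\|\le4r,\qquad f(T(y))\le(1-t)f(y)+tf(\widehat x)\le f(y).
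$$

At least one of $y$ and $T(y)$ lies in $\mathcal E$, since otherwise $f(y)<2r^2$ and $f(T(y))>3r^2$. Hence $\mathbb B(r)\subseteq\mathcal E\cup T^{-1}(\mathcal E)$. The map $T^{-1}$ multiplies volumes by $(1-t)^{-d}\le2^d$, so

$$
1\le(1+2^d)\operatorname{vol}(\mathcal E)\le3^d\operatorname{vol}(\mathcal E).
$$

By Markov's inequality, the event $\{3^d\operatorname{vol}(\mathcal E)\ge1\}$ has probability at most $12^d\delta$. ∎

### B.2 Auxiliary lemma for Theorem 1

**Lemma 1.** *Let $\xi_1,\dots,\xi_M$ be independent with $\|\xi_m\|_{\psi_1}\le v$, where $v>0$. For $0<\lambda\le1$,*

$$
\mathbb P\left\{\Big|\frac1M\sum_{m=1}^M(\xi_m-\mathbb E\xi_m)\Big|\ge2v\lambda\right\}\le2e^{-M\lambda^2}.
$$

*Proof.* By scaling, take $v=1$, so that $\mathbb Ee^{|\xi_m|}\le2$. The exponential series gives $e^{\lambda x}\le1+\lambda x+\lambda^2(e^{|x|}-1)$ for real $x$. Therefore

$$
\mathbb Ee^{\lambda\xi_m}\le1+\lambda\mathbb E\xi_m+\lambda^2\le\exp(\lambda\mathbb E\xi_m+\lambda^2).
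$$

By independence and Markov's inequality, the probability that $\sum_m(\xi_m-\mathbb E\xi_m)\ge2M\lambda$ is at most $e^{M\lambda^2-2M\lambda^2}$. The same bound applies to the variables $-\xi_m$. ∎

### B.3 Proof of Theorem 1

Put $W_m=U_\theta(X_m)+E_m$, so that $\widehat\mu_\theta(X_m,\cdot)$ has basis coefficients $A_q^{\star\top}Z_m+W_m$. By orthonormality of $\psi$, the excess loss in (2) is the convex function

$$
f(H):=\widehat{\mathcal L}(A_q^\star+H)-\widehat{\mathcal L}(A_q^\star)=\frac1M\sum_{m=1}^M\xi_m(H),
\qquad
\xi_m(H)=\|H^\top Z_m\|_2^2-2\langle H,Z_mW_m^\top\rangle.
$$

It is minimized at $\widetilde H=\widetilde A-A_q^\star$. Orthonormality also gives $\|\beta_{\widetilde A}-\beta_{A_q^\star}\|_{L^2(\mathcal S)}\le\|\widetilde H\|_F$, and hence

$$
\|\widehat\beta-\beta_{\mu_0}^\dagger\|_{L^2(\mathcal S)}\le d_\theta+\rho_q+\|\widetilde H\|_F+\epsilon_{\rm op}. \tag{8}
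$$

*Part (i).* The equation $\nabla f(\widetilde H)=0$ reads $\Gamma_M\widetilde H=R_M+N_{MK}$. Thus $\underline\kappa_M\|\widetilde H\|_F\le\rho_M+\rho_K$, and (8) gives (6).

*Part (ii).* Use the norm $\|H\|_\Gamma=\|\Gamma_X^{1/2}H\|_F$, which satisfies $\|H\|_F\le\kappa^{-1/2}\|H\|_\Gamma$. Set

$$
\tau=\kappa^{-1/2}\Big(B_\theta+\frac{\sigma_\theta}{\sqrt K}\Big),\qquad
\gamma=\sqrt{\frac{d_{\rm eff}+\log(1/\eta)}M},\qquad
r=96L\gamma\tau.
$$

The condition on $M$ says that $96L\gamma\le1$. In particular, $r\le\tau$ and $2\gamma\le1$.

Fix $H$ with $\|H\|_\Gamma\le4r$. The sampling scheme makes the variables $\xi_m(H)$ independent and gives $\mathbb E(E_m\mid X_m)=0$. The definition of $A_q^\star$ gives $\mathbb E\{ZU_\theta(X)^\top\}=0$. It follows that $\mathbb E(Z_mW_m^\top)=0$, and so

$$
\mathbb E\xi_m(H)=\|H\|_\Gamma^2.
$$

Apply (4) to each column of $H$ and (5) to the two parts of $W_m$. The triangle inequality for $\|\cdot\|_{\psi_1}$ yields

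$$
\|\xi_m(H)\|_{\psi_1}\le L\|H\|_\Gamma^2+2L\tau\|H\|_\Gamma\le16Lr^2+8L\tau r\le24L\tau r. \tag{9}
$$

Take $v=24L\tau r$ and $\lambda=2\gamma$ in Lemma 1. Then $2v\lambda=r^2$, and

$$
\mathbb P\big\{\big|f(H)-\|H\|_\Gamma^2\big|\ge r^2\big\}\le2e^{-4M\gamma^2}=2e^{-4d_{\rm eff}}\eta^4\le12^{-d_{\rm eff}}\eta,
$$

where the last step uses $e^4>24$. This is condition (3) in dimension $d_{\rm eff}$. By Proposition 1, with probability at least $1-\eta$,

$$
\|\widetilde H\|_F\le\kappa^{-1/2}\|\widetilde H\|_\Gamma\le6\kappa^{-1/2}r
=\frac{576L}{\kappa}\Big(B_\theta+\frac{\sigma_\theta}{\sqrt K}\Big)\gamma.
$$

Since $576L\le C$, inserting this bound into (8) proves (7). ∎

## C Interpretation of the proof components

The dimension enters only through the volume factor $12^d$ in Proposition 1, and the tail assumptions enter only through (9). The linear term in (9) carries both noise scales and determines the rate. The quadratic term comes from the random design. Requiring $r\le\tau$ keeps it within a constant multiple of the linear term, and this requirement is exactly the condition on $M$.

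The proof of part (ii) never examines $\Gamma_M$. Its invertibility comes out as a consequence: the minimizers of $f$ form an affine space, which is bounded on the event supplied by Proposition 1 and is therefore a single point. We do not derive the separate high-probability estimates for $\lambda_{\min}(\Gamma_M)$, $R_M$, and $N_{MK}$ in Lemma 2 of Lee and Park (2026). Those estimates are steps in their proof and are not asserted by the theorem.
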